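# The Price of Indivisible Seats in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed revenue management models allow an airline to accept a fraction of an itinerary request. We study how much this overstates the optimal expected revenue on a network with $m$ flight legs, integer capacities and revenue at most $f$ per request. The requests may be arbitrarily dependent, but are not affected by the airline's decisions. If a request uses at most one seat per leg, then the overstatement is at most $3.61mf$, whatever the horizon, the capacities and the lengths of the itineraries. If a request uses up to $A\ge2$ seats in total and may use several on one leg, then the worst case overstatement has order $mf\ln A$. Both orders are tight, the second through an example with dependent requests. Both upper bounds come from online rounding methods. For single seat requests on networks that offer every single leg route, we also characterize when there is never any overstatement.

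## 1 Introduction

An airline must accept or reject each itinerary request in full, yet many methods for computing its controls pretend otherwise. Our starting point is a paper on stochastic approximation and approximate dynamic programming methods for revenue management, which we call the source paper. To differentiate the revenue with respect to the bid prices, its Section 3 passes to a smoothed problem in which any fraction of a request can be accepted; see also Topaloglu (2008) and van Ryzin and Vulcano (2008). The convergence result there concerns the smoothed problem. We ask how much of the smoothed revenue can be collected by an airline that sells whole seats.

If all requests are known in advance, then the answer is classical. On a network with $m$ legs, a basic solution of the linear program splits at most $m$ requests, and rejecting them costs at most $m$ fares. This argument fails when the requests arrive over time, since each decision has to be rounded before the later requests are seen. Independent coin flips can lose an amount that grows with the square root of the horizon. Recent online discrepancy methods remove the horizon, but their direct application can lose order $m^{3/2}$ fares.

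Our first method recovers the classical order for requests that use at most one seat per leg. It converts any fractional policy into a feasible integer policy and loses at most $3.61$ fares per leg in expectation. The idea is to give up a little revenue to build a buffer on each leg, and to let the rounding error grow with the buffer. The total cost of the buffers stays bounded, no matter how large they become.

Group requests behave differently. When a request may use up to $A$ seats in total, our second method loses order $m\ln A$ fares. An example with dependent requests shows that no integer policy can do better in the worst case. Since the classical bound does not depend on the sizes of the requests, the logarithm is a cost of deciding over time.

Finally, we ask when the smoothing is exact. For single seat requests on a network that offers every single leg route, fractional acceptance never helps if and only if no two connecting routes share a leg.

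We discuss the earlier work behind each method in the section that describes it. Each of these sections closes with examples that show how far the guarantee could be improved.

## 2 A Rounding Framework for the Multiple Leg Problem

The flight legs are indexed by $i=1,\dots,m$ and leg $i$ has integer capacity $c_i$. Request $t=1,\dots,\tau$ offers revenue $r_t\ge0$ and needs $a_{it}\in\{0,1,\dots\}$ seats on leg $i$. We write $a_t=(a_{1t},\dots,a_{mt})$. A request with $a_t=0$ has $r_t=0$ and stands for no arrival. The process $\{(r_t,a_t)\}$ takes finitely many values and is not affected by our decisions. Otherwise, its distribution is arbitrary.

We let $f_i$ be the largest revenue of a request that uses leg $i$ and set $f=\max_i f_i$. We let $B$ and $A$ be positive integers such that $a_{it}\le B$ and $\sum_i a_{it}\le A$ always hold. We refer to the case $B=1$ as single seat requests.

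### 2.1 Fractional and Integer Policies

A fractional policy chooses $u_t\in[0,1]$ as a function of the first $t$ requests and of independent randomness, in such a way that $\sum_t u_ta_{it}\le c_i$ for all $i$ w.p.1. An integer policy also satisfies $u_t\in\{0,1\}$. We let $V^F$ and $V^I$ be the largest values of $\mathbb E\{\sum_t r_tu_t\}$ over the two classes. We call $V^F-V^I\ge0$ the price of indivisibility.

Our methods simulate a fractional policy on the observed requests, with its own record of the remaining capacities. The rounded decisions are never fed back to it. We can therefore condition on the requests and on the randomness of the fractional policy, and **treat $\{(r_t,a_t,u_t)\}$ as a fixed sequence that is revealed one term at a time**. A bound on the expected loss for every feasible fixed sequence is also a bound on $V^F-V^I$.

The standard approach proposes to accept request $t$ independently with probability $u_t$, as in Raghavan and Thompson (1987). On one leg with capacity $\tau/2$, unit fares and $u_t=1/2$, this loses order $\sqrt\tau$. Cetin, Chen and Goldberg (2025) solve and round the fractional problem under general dependence, with an optimality gap that is a prescribed small multiple of $\tau$. We seek losses that do not depend on $\tau$.

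### 2.2 Reduction to Signs

We round one binary digit at a time, following Lovász, Spencer and Vesztergombi (1986). Fix an integer $K$ with $2^K\ge200\tau$. Rounding every decision down to a multiple of $2^{-K}$ costs at most $f/200$ in total.

A signing rule is a randomized online rule that assigns $+1$ or $-1$ to each request passed to it. We keep $K$ independent copies of such a rule, which we call levels.

Given a multiple $w_t\in[0,1]$ of $2^{-K}$, set $w^K_t=w_t$ and do the following for $k=K,\dots,1$. If $w^k_t$ is an odd multiple of $2^{-k}$, then pass request $t$ to level $k$ and let $\xi^k_t$ be the sign it returns. Otherwise, let $\xi^k_t=0$. Set $w^{k-1}_t=w^k_t+2^{-k}\xi^k_t$.

Each $w_t^k$ is a multiple of $2^{-k}$ in $[0,1]$, so we end with a proposal $U_t=w^0_t\in\{0,1\}$ that satisfies
$$U_t=w_t+\sum_{k=1}^K2^{-k}\xi^k_t. \tag{1}$$
The set of requests passed to level $k$ depends only on the randomness of levels $k+1,\dots,K$. When we analyze level $k$, we condition on this randomness, so that its input is again a fixed sequence.

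## 3 A Gaussian Rounding Method for Single Seat Requests

Choosing signs online so that $\sum_t\xi_ta_t$ stays small is the online discrepancy problem. Following Alweiss, Liu and Sawhney (2021), Kulkarni, Reis and Rothvoss (2024) show that, for vectors of norm at most one, the signed sum can be kept subgaussian with a constant that is free of the horizon. Aden-Ali (2026) achieves this in linear time by coupling three walks that preserve a Gaussian distribution. Such walks go back to Liu, Sah and Sawhney (2022).

For single seat requests on at most $L$ legs, these results and (1) give an expected excess of order $\sqrt L$ on each leg, and hence a loss of order $mf\sqrt L$. This is the best general bound that we know how to obtain directly from earlier work. We use the walk of Aden-Ali (2026). Our addition is the system of buffers and growing variances that removes $L$. We allow any $B$, since this takes little extra work.

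### 3.1 Buffer and Variance Functions

Let $Z$ be standard normal with density $\phi$, and put
$$\psi(z)=\mathbb E\{[Z-z]^+\}=\phi(z)-z\,\mathbb P\{Z>z\},\qquad h=\frac{3}{2\sqrt{\ln2}}<1.802 .$$
We define a function $s(\cdot)$ through the parameterization
$$b=\frac{hz}{\psi(z)},\qquad s(b)=\frac h{\psi(z)},\qquad z\ge0 .$$
Since $\psi$ decreases to zero, $z\mapsto b$ is an increasing bijection of $[0,\infty)$, and $s$ is continuous and increases to infinity. Using $\psi'(z)=-\mathbb P\{Z>z\}$, we obtain
$$\mathbb E\{[s(b)Z-b]^+\}=h,\qquad \frac{db}{dz}=\frac{h\,\phi(z)}{\psi(z)^2}. \tag{2}$$
Thus, a buffer of $b$ seats absorbs a normal error with standard deviation $s(b)$, up to an expected excess of $h$ seats.

The next lemma is Lemma 6 in Aden-Ali (2026). We repeat the argument for completeness.

**Lemma 1.** *Suppose that $0\le p_j^+,p_j^-\le1/3$ and $p_j^++p_j^-\ge1/3$ for $j=1,2,3$. There is a random vector $\delta\in\{-1,0,1\}^3$ with $\mathbb P\{\delta_j=\pm1\}=p_j^\pm$ and $\delta_1+\delta_2+\delta_3\in\{-1,1\}$.*

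*Proof.* Define $\rho\in[0,1/2]$ by $\sum_j(p_j^++p_j^-)=1+2\rho$. We have $2\rho\le p_j^++p_j^-+1/3\le2(p_j^++p_j^-)$, so the intervals $[\rho-\min\{\rho,p_j^-\},\ \min\{\rho,p_j^+\}]$ are nonempty. Since $\sum_jp_j^\mp\le1$, we have $\sum_jp_j^\pm\ge2\rho$, and hence $\sum_j\min\{\rho,p_j^\pm\}\ge\rho$. We can therefore pick $x_j$ in these intervals with $\rho\le\sum_jx_j\le2\rho$.

With probability $\rho$, draw a nonconstant $\delta\in\{-1,1\}^3$ with $\mathbb P\{\delta_j=1\}=x_j/\rho$. This is possible because the polytope $\{x\in[0,1]^3:1\le\sum_jx_j\le2\}$ has integer vertices. Assign the remaining probability by letting $\delta$ be the $j$th unit vector with probability $p_j^+-x_j$, and its negative with probability $p_j^--\rho+x_j$. These six numbers are nonnegative and sum to $1-\rho$, and the marginals are as required. ∎

### 3.2 Rounding Method

Leg $i$ carries a buffer $b_i$, and we write $\sigma_i=s(b_i)/3$. Level $k$ carries three vectors $G^{k1},G^{k2},G^{k3}\in\mathbb R^m$.

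To *add variance $v$ to leg $i$*, we draw new independent standard normals $Z_1,Z_2,Z_3$ for each level $k$ and add $\sqrt{3v/2}\,(Z_j-\bar Z)$ to $G_i^{kj}$, where $\bar Z$ is their average. The three increments sum to zero and each has variance $v$.

**Algorithm 1**

*Step 1.* Set all buffers and all vectors $G^{kj}$ to zero. Add variance $s(0)^2/9$ to every leg. Set $t=1$.

*Step 2.* Let $d^*$ be the smallest $d\ge0$ that satisfies
$$2h^2\sum_i\frac{a_{it}^2}{s(b_i+d\,a_{it})^2}\le1. \tag{3}$$
Withhold the amount $d_t=\min\{u_t,d^*\}$. For each leg $i$, increase $b_i$ by $d_ta_{it}$ and add variance equal to the resulting increase in $\sigma_i^2$.

*Step 3.* Round $u_t-d_t$ down to a multiple $w_t$ of $2^{-K}$ and compute $U_t$ as in Section 2.2. If the request is passed to level $k$, then let $\gamma$ be the density of $N(0,\mathrm{diag}(\sigma_i^2))$ and draw $\delta$ from Lemma 1 with
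$$p_j^\pm=\tfrac13\min\{1,\ \gamma(G^{kj}\pm a_t)/\gamma(G^{kj})\}.$$
Add $\delta_ja_t$ to $G^{kj}$ for each $j$ and return $\xi^k_t=\delta_1+\delta_2+\delta_3$.

*Step 4.* Accept request $t$ if $U_t=1$ and enough seats remain. If $t<\tau$, then move to the next request and return to Step 2.

Apart from the scalar equations in Step 2, each request takes order $K$ operations and random draws for each leg that it uses. We have the following guarantee, in which
$$C_B=3.61+4.62\big[(1+\sqrt{2\ln B})^3-1\big].$$

**Proposition 1.** *Assume that the fixed sequence satisfies $\sum_tu_ta_{it}\le c_i+\Delta$ for all $i$, where $\Delta\ge0$. Algorithm 1 never violates the capacities, and its expected revenue is at least*
$$\sum_tr_tu_t-(C_B+\Delta)\sum_if_i .$$
*In particular, for single seat requests we have $V^F-V^I\le3.61\sum_if_i\le 3.61\,mf$.*

*Proof.* Step 4 ensures feasibility. Note that $d_t$, $w_t$ and the buffers are deterministic.

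*The signs are well defined.* A request is passed to some level only if $w_t>0$, in which case $d_t=d^*$. By (3), the updated variances satisfy
$$q:=\sum_ia_{it}^2/\sigma_i^2\le 9/(2h^2)=2\ln2 .$$
The two density ratios in Step 3 have product $e^{-q}\ge1/4$, so their sum is at least one. Hence $p_j^++p_j^-\ge1/3$, and Lemma 1 applies.

*The vectors stay Gaussian.* Given the past, the move of $G^{kj}$ in Step 3 has probabilities $p^\pm(G^{kj})$ that depend only on this vector. They satisfy the balance equation $\gamma(x)p^+(x)=\gamma(x+a_t)p^-(x+a_t)$, so the move preserves $\gamma$. Step 2 adds exactly the variance needed when $\sigma_i$ changes. By induction, each $G^{kj}$ always has the distribution $N(0,\mathrm{diag}(\sigma_i^2))$.

Since $p^+(-x)=p^-(x)$, it follows that $\mathbb E\{\xi^k_t\}=0$, and (1) gives $\mathbb E\{U_t\}=w_t$. Since the added noise sums to zero over $j$, the final vectors satisfy
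$$\sum_t\xi^k_ta_t=G^{k1}+G^{k2}+G^{k3}. \tag{4}$$

*Revenue refused in Step 4.* Charge each refused proposal to a leg on which it does not fit. When leg $i$ is first charged, the proposals so far ask for at least $c_i+1$ seats on it. Each later charge adds at least one more. Thus, leg $i$ is charged at most $[\sum_tU_ta_{it}-c_i]^+$ times, and each charge costs at most $f_i$.

Let $b_i=\sum_td_ta_{it}$ be the final buffer. By (1) and (4),
$$\sum_tU_ta_{it}-c_i\le\Delta-b_i+\sum_{k,j}\frac{2^{-k}}3\,\big(3G^{kj}_i\big).$$
Each $3G_i^{kj}$ is distributed as $s(b_i)Z$, and the weights $2^{-k}/3$ sum to less than one. The function $x\mapsto[x-b_i]^+$ is convex and vanishes at zero. Jensen's inequality and (2) therefore bound the expected number of charges by $\Delta+h$. The expected refused revenue is at most $(\Delta+h)\sum_if_i$.

*Revenue withheld in Step 2.* Put
$$g(b)=\min\{\sqrt2\,h/s(b),\ 2h^2B/s(b)^2\}.$$
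Let $b_i$ now denote the buffers just before request $t$. For $0\le d<d_t$, inequality (3) fails, so the numbers $x_i=\sqrt2\,h\,a_{it}/s(b_i+d\,a_{it})$ satisfy $\sum_ix_i^2>1$. This implies
$$1\le\sum_i\min\{x_i,x_i^2\}\le\sum_ia_{it}\,g(b_i+d\,a_{it}).$$
Multiply by $r_t$, use $r_t\le f_i$ whenever $a_{it}>0$, and integrate over $d$ to get
$$r_td_t\le\sum_if_i\int_{b_i}^{b_i+d_ta_{it}}g(b)\,db .$$
For each leg, the intervals of successive requests do not overlap. Summing over $t$ and using (2), we obtain
$$\sum_tr_td_t\le\Big(\sum_if_i\Big)\int_0^\infty\min\Big\{\sqrt2\,h\,\frac{\phi(z)}{\psi(z)},\ 2hB\,\phi(z)\Big\}\,dz .$$

Split the integral at $z_0=\sqrt{2\ln B}$. The part above $z_0$ is at most $2hB\,\mathbb P\{Z>z_0\}\le hBe^{-z_0^2/2}=h$. If $B=1$, then this is the whole integral. For the part below $z_0$, we use
$$\frac{\psi(z)}{\phi(z)}=\int_0^\infty xe^{-zx-x^2/2}dx\ge\frac1e\int_0^{1/(1+z)}x\,dx=\frac1{2e(1+z)^2}.$$
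This bounds that part by $(2\sqrt2\,eh/3)[(1+z_0)^3-1]\le4.62\,[(1+z_0)^3-1]$.

We add the refused revenue, the withheld revenue and the loss $f/200$ from rounding down. Since $2h+1/200<3.61$, the result follows. ∎

Proposition 1 has two consequences for the models in the source paper, which we state for single seat requests.

First, the smoothed bid price policy there adds at most $\varepsilon$ units of capacity to each leg before each request, so its decisions satisfy our assumption with $\Delta=\tau\varepsilon$. For every vector of bid prices, Algorithm 1 therefore sells whole seats and earns the smoothed objective value up to $(3.61+\tau\varepsilon)\sum_if_i$.

Second, for independent requests, we can apply the proposition from any time and any integer vector of remaining capacities. The fractional optimal value is concave in the capacities, because fractional policies can be averaged. Thus, the value functions of the network dynamic program are uniformly within $3.61\sum_if_i$ of concave functions.

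### 3.3 Tightness Results

Take three legs with unit capacity, and one request with revenue $f$ for each pair of legs. We have $V^F=3f/2$ and $V^I=f$. Disjoint copies give a price of indivisibility of $\lfloor m/3\rfloor f/2$. Therefore, the order $mf$ is tight for single seat requests and $m\ge3$, and the best constant in place of $3.61$ is at least $1/6$.

We next show that a better signing rule could not replace the buffers. Call a method *unbiased* if it forms proposals $U_t\in\{0,1\}$ with $\mathbb E\{U_t\}=u_t$ and accepts exactly the proposed requests that fit.

**Proposition 2.** *For every $n\ge64$, there is a feasible fixed sequence of single seat requests with unit revenues on $m=8n$ legs for which every unbiased method loses at least $n^{3/2}/16-4n$ in expectation.*

*Proof.* Let $M$ be a uniformly random $m\times n$ matrix of zeros and ones, with rows $M_i$. For fixed $x\in\{-1,1\}^n$, the product $M_ix$ is a shifted binomial random variable whose atoms have probability at most $1/\sqrt n$. Hence
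$$\mathbb P\{|M_ix|<\sqrt n/16\}\le\tfrac18+\tfrac1{\sqrt n}\le\tfrac14 .$$
By Hoeffding's inequality, this event occurs for at least half of the rows with probability at most $e^{-m/8}=e^{-n}$. Since $(2/e)^n+n2^{-m}<1$, we can fix a matrix $M$ with no zero column such that $\sum_i|M_ix|\ge n^{3/2}/4$ for all $x\in\{-1,1\}^n$.

Give each leg capacity $n$. The first $n$ requests are the columns of $M$, each with $u_t=1/2$. They are followed, for each leg $i$, by $\lfloor n-\frac12\sum_tM_{it}\rfloor$ requests for that leg alone, each with $u_t=1$.

Put $x_t=2U_t-1$ for $t\le n$. The proposals among the first $n$ requests always fit. All later requests are proposed, and at least $\frac12[M_ix]^+-\frac12$ of them are refused on leg $i$. Since $x$ has mean zero, $\mathbb E\{[M_ix]^+\}=\frac12\mathbb E\{|M_ix|\}$. Summing over the legs gives the result. ∎

## 4 An Exponential Rounding Method for Group Requests

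When the requests differ in size, rounding up one large request can displace many small ones. This is why the constant $C_B$ grows like $(\ln B)^{3/2}$. We now give a method that never runs a full seat ahead of the fractional policy on any leg.

We replace the Gaussian distribution by a distribution on the nonnegative orthant. Altschuler and Tikhomirov (2026) also use the coupling in Lemma 1 with a distribution that is not Gaussian, but their walk allows steps at which the assumptions of the lemma fail. To obtain a bound for every horizon, we need a coupling that also works at the boundary, where only one direction of movement is possible.

### 4.1 Coupling at the Boundary

**Lemma 2.** *For any $q_1,\dots,q_4\in[0,1/2]$, there is a random vector $\delta\in\{-1,0,1\}^4$ with $\mathbb P\{\delta_j=-1\}=1/4$, $\mathbb P\{\delta_j=1\}=q_j$ and $\sum_j\delta_j\in\{-1,1\}$.*

*Proof.* Mark each index $j$ independently with probability $2q_j$. Draw a pattern from the corresponding row of Table 1. Assign the entries before the semicolon to the marked indices and the others to the unmarked indices, both in uniformly random order.

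Every pattern sums to $\pm1$. In every row, each index receives $-1$ with probability $1/4$. A marked index receives $+1$ with probability $1/2$, and an unmarked index never does. ∎

Table 1: Patterns for the coupling of four walks.

| Marked indices | Patterns | Probabilities |
|---|---|---|
| 0 | $(\ ;-,0,0,0)$ | $1$ |
| 1 | $(+;0,0,0)$, $(+;-,-,0)$, $(-;0,0,0)$, $(0;-,0,0)$ | $1/4$ each |
| 2 | $(+,+;-,0)$, $(-,0;0,0)$ | $1/2$ each |
| 3 | $(+,+,-;0)$, $(0,0,0;-)$ | $3/4$, $1/4$ |
| 4 | $(+,+,-,0;\ )$ | $1$ |

### 4.2 Rounding Method

We treat the revenue as an extra coordinate with index $0$ and write $v_t=(r_t/f,a_t)\in\mathbb R_+^{m+1}$. Let $\mu$ be the distribution of independent exponential random variables with rates $\kappa_0=1/2$ and $\kappa_i=1/(6A)$ for $i\ge1$. We have
$$\kappa\cdot v_t\le\tfrac12+\tfrac16<\ln2. \tag{5}$$
Let $D=\{y\in\mathbb R_+^{m+1}:y_i\le1/4\text{ for }i=1,\dots,m\}$. Level $k$ carries four accounts $y^{k1},\dots,y^{k4}\in\mathbb R^{m+1}_+$.

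**Algorithm 2**

*Step 1.* Draw every account independently from $\mu$ conditioned on $D$. Set $t=1$.

*Step 2.* Round $u_t$ down to a multiple $w_t$ of $2^{-K}$ and compute $U_t$ as in Section 2.2. If the request is passed to level $k$, then draw $\delta$ from Lemma 2 with
$$q_j=\tfrac14\,e^{\kappa\cdot v_t}\,\mathbf 1(y^{kj}\ge v_t).$$
Subtract $\delta_jv_t$ from $y^{kj}$ for each $j$ and return $\xi^k_t=\sum_j\delta_j$.

*Step 3.* Accept request $t$ if $U_t=1$. If $t<\tau$, then move to the next request and return to Step 2.

By (5), we have $q_j\le1/2$, so Step 2 is well defined. The algorithm does not need to know the capacities.

**Proposition 3.** *For every fixed sequence with $r_t\le f$ and $\sum_ia_{it}\le A$, Algorithm 2 satisfies*
$$\sum_{t'\le t}U_{t'}a_{it'}<1+\sum_{t'\le t}u_{t'}a_{it'}$$
*for all $i$ and $t$ w.p.1, and*
$$\mathbb E\Big\{\sum_tr_tU_t\Big\}\ge\sum_tr_tu_t-8mf\ln(26A).$$
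*Consequently, $V^F-V^I\le8mf\ln(26A)$.*

*Proof.* Let $y^{kj}(t)$ be the account after request $t$. By construction,
$$\sum_{t'\le t}\xi^k_{t'}v_{t'}=\sum_{j=1}^4\big[y^{kj}(0)-y^{kj}(t)\big]. \tag{6}$$
The accounts start in $D$ and stay nonnegative. Hence each leg coordinate of (6) is at most one. The first inequality now follows from (1), $w_t\le u_t$ and $\sum_k2^{-k}<1$. Its left side and $c_i$ are integers, so the algorithm respects the capacities whenever the fractional sequence does.

Each account, viewed by itself, is a Markov chain. For every $y\ge0$, it moves from $y$ to $y+v_t$ with probability $1/4$, and from $y+v_t$ to $y$ with probability $e^{\kappa\cdot v_t}/4$. The density of $\mu$ is proportional to $e^{-\kappa\cdot y}$, so these moves satisfy the balance equation and preserve $\mu$.

The initial distribution of an account is bounded above, as a measure, by $\mu/\mu(D)$. Since $\mu$ is invariant, the same bound holds at all later times. Using $1-e^{-x}\ge x/(1+x)$, we have
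$$\mu(D)=\big(1-e^{-1/(24A)}\big)^m\ge(25A)^{-m}.$$
Therefore, the revenue coordinate satisfies
$$\mathbb E\{y_0^{kj}(\tau)\}\le\int_0^\infty\min\{1,(25A)^me^{-x/2}\}\,dx=2m\ln(25A)+2 .$$
The set $D$ does not restrict this coordinate, so $\mathbb E\{y_0^{kj}(0)\}=2$. By (6), we get $\mathbb E\{\sum_t\xi^k_tr_t\}\ge-8mf\ln(25A)$ for every level. By (1), the total expected loss is at most $8mf\ln(25A)+f/200\le8mf\ln(26A)$. ∎

### 4.3 Tightness Results

The logarithm is unavoidable, even when every request uses a single leg.

**Proposition 4.** *For every $m\ge1$ and $A\ge2$, there is a problem with $m$ legs, dependent requests, revenues at most $f$ and at most $A$ seats per request such that*
$$V^F-V^I\ge\frac{mf}{24}\log_2(4A).$$

*Proof.* We take $f=1$ and first consider one leg. Let $n=\lfloor\frac13\log_2(4A)\rfloor\ge1$. For $k=1,\dots,n$, define
$$S_k=2n\,4^{k-1},\qquad Y_k^*=\frac12\sum_{l\le k}S_l,\qquad \pi_k=\frac{n-k+1}{nS_k},\qquad \eta_k=\pi_k-\pi_{k+1},$$
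where $\pi_{n+1}=0$. We have $S_n\le2^{3n-2}\le A$ and $\frac34\pi_k\le\eta_k\le\pi_k$.

The capacity is $c=\sum_kS_k$. Let $N$ be uniform on $\{1,\dots,n\}$. First, group requests with sizes $S_1,\dots,S_N$ arrive, each with revenue one. Then $c-Y_N^*$ single seat requests arrive, each with revenue $2n\eta_N\le 2n/S_N\le1$. We pad the sequence with empty requests to a common length.

When group $k$ arrives, a policy knows only that $N\ge k$. After conditioning on its randomness, we can describe its decisions on the groups by fixed numbers $u_1,\dots,u_n$. Put $Y_k=\sum_{l\le k}S_lu_l$. It is optimal to accept as many single seat requests as possible, and the expected revenue is then
$$\sum_k\pi_k(Y_k-Y_{k-1})+\sum_k2\eta_k\big(c-\max\{Y_k,Y_k^*\}\big)=\sum_k\eta_k\big(2c-Y_k^*-|Y_k-Y_k^*|\big).$$

The fractional policy with $u_k=1/2$ makes every absolute value zero. An integer policy has
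$$|Y_k-Y_k^*|\ge\frac12\Big(S_k-\sum_{l<k}S_l\Big)\ge\frac{S_k}3 .$$
It follows that
$$V^F-V^I\ge\sum_k\frac{\pi_kS_k}4=\frac{n+1}8\ge\frac{\log_2(4A)}{24}.$$

For $m$ legs, run independent copies one after another. The requests for the other legs only provide independent randomness for the decisions on a given leg, so both optimal values add across the legs. ∎

Propositions 3 and 4 show that the worst case price of indivisibility has exact order $mf\ln A$ for $A\ge2$. Two refinements remain open. We do not know whether the logarithm is needed for independent requests. Also, if we only bound the number of seats per leg by $B\ge2$ and allow arbitrarily long itineraries, then Propositions 1 and 4 leave a gap between $mf\ln B$ and $mf(\ln B)^{3/2}$.

## 5 A Lossless Rounding Method for Disjoint Connecting Routes

We return to single seat requests. A route is a nonempty set of legs, and it is connecting if it has at least two legs. In this section, a network is a collection of routes that contains every single leg route. Requests for the same route may have different revenues.

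Lossless online rounding is known to be possible on a single leg; see Naor, Srinivasan and Wajc (2025). It is impossible in general for bipartite matchings; see Buchbinder, Naor and Wajc (2023). The next result locates the boundary for flight networks.

**Proposition 5.** *For single seat requests on a network that contains every single leg route, the following statements are equivalent.*

*(a) No two distinct connecting routes share a leg.*

*(b) We have $V^F=V^I$ for all capacities, revenues and request processes.*

*(c) We have $V^F=V^I$ for all capacities, revenues and request processes that are independent over time.*

Clearly, (b) implies (c). We prove the other two implications in turn.

### 5.1 Rounding Method

*Proof that (a) implies (b).* We use the systematic sampling of Madow (1949), with opposite offsets for the two kinds of routes. Let $z_R(t)$ be the total fraction accepted on route $R$ among the first $t$ requests. Draw one random variable $W$ uniformly from $[0,1)$. We make the number of accepted requests on route $R$ equal to
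$$\lfloor z_R(t)+W\rfloor\ \text{ if }R\text{ is connecting},\qquad\lceil z_R(t)-W\rceil\ \text{ otherwise}.$$

These counts start at zero, increase by at most one with each request, and have expectation $z_R(t)$. Thus, request $t$ is accepted with probability $u_t$.

If leg $i$ lies on a connecting route $R$, then this route is unique by (a), and the number of seats sold on the leg is
$$\lfloor z_R+W\rfloor+\lceil z_{\{i\}}-W\rceil<z_R+z_{\{i\}}+1\le c_i+1 .$$
Otherwise, the same inequality holds with $z_R=0$. Hence the rounded policy is feasible and has the same expected revenue. ∎

### 5.2 Tightness Results

*Proof that (c) implies (a).* Suppose that distinct connecting routes $R$ and $R'$ share a leg. We select three legs and label them $1,2,3$.

If neither route contains the other, then we take them from $R\setminus R'$, $R\cap R'$ and $R'\setminus R$, respectively. If $R\subset R'$, then we take legs 1 and 2 from $R$ and leg 3 from $R'\setminus R$. All other legs receive capacity $\tau$ and can be ignored.

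Table 2 gives a problem for each case. An entry lists the route, the revenue and the probability that the request appears. The requests appear independently.

Table 2: Two problems in which fractional acceptance helps.

| Request | Problem 1, capacities $(1,1,1)$ | Problem 2, capacities $(2,2,1)$ |
|---|---|---|
| 1 | $\{1\}$, 1, 1 | $\{1\}$, 1, 1 |
| 2 | $\{3\}$, 1, 1 | $\{3\}$, 1, 1 |
| 3 | $\{2\}$, 2, 1/2 | $\{1,2\}$, 2, 1/2 |
| 4 | $\{1,2\}$, 4, 1/2 | $\{1,2,3\}$, 4, 1/2 |
| 5 | $\{2,3\}$, 4, 1/2 | $\{1\}$, 2, 1 |
| 6 | none | $\{2\}$, 2, 1 |

In Problem 1, an integer policy that accepts zero, one or two of the first two requests can then earn $3$, $2$ or $1$ in expectation, respectively. Hence $V^I=3$.

The fractional policy that accepts half of each request whenever it fits earns $1$ from the first two requests. It then earns $1+\frac34\cdot2=\frac52$ if request 3 appears, and $2$ if it does not. Hence $V^F\ge13/4$.

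In Problem 2, let $H(x)$ be the optimal expected integer revenue from requests 4 to 6 with remaining capacities $x$. Direct evaluation gives
$$H(2,2,1)=6,\quad H(1,2,1)=5,\quad H(0,1,1)=H(0,1,0)=2,$$
$$H(2,2,0)=H(1,2,0)=H(1,1,1)=H(1,1,0)=4 .$$
The value just before request 3 is $\frac12H(x)+\frac12\max\{H(x),\,2+H(x-(1,1,0))\}$. At the four possible states $(2,2,1)$, $(1,2,1)$, $(2,2,0)$ and $(1,2,0)$, it equals $6$, $5$, $5$ and $4$. Adding the revenue from the first two requests gives $V^I=6$.

Now accept half of each of the first four requests that appears, and as much as possible of the last two. The revenue from requests 3 to 6 is $4$ if neither of requests 3 and 4 appears, $5$ if only request 3 appears, and $6$ in the other two cases. Hence $V^F\ge1+21/4=25/4$.

In both cases $V^F>V^I$, so (c) fails. ∎

The routes in both problems are intervals of three consecutive legs, so their constraint matrices are totally unimodular. Fractional acceptance would therefore be worthless if the requests were known in advance. Independent copies of Problem 1, with the revenues scaled, give $V^F-V^I\ge\lfloor m/3\rfloor f/16$. Thus, the order in Proposition 1 for single seat requests is tight even with independent requests, at most two legs per itinerary and a totally unimodular constraint matrix.
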